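\documentclass[11pt,a4paper]{article}

\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Proof of Network Consensus in the Wasserstein Space of Probability Measures on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A short proof is given of the theorem of Bishop and Doucet on distributed consensus by Wasserstein barycenters on the real line. It covers every exponent $2\le p<\infty$, all initial measures with finite $p$th moment, and undirected networks that may stay disconnected for arbitrarily long periods. In terms of quantile functions, the proof consists of the sign of one derivative and one induction on the number of agents. The original statement allows the weights to vanish arbitrarily fast, and a two-agent example shows that it is false in that generality. We prove it under the customary lower bound on the positive weights. The same argument gives an explicit estimate for arbitrary weights, and hence consensus for weights that vanish slowly enough.
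\end{abstract}

\section{Introduction}

In a consensus problem, agents try to agree on a common state while each sees only its current neighbours in a changing network. When the states are probability measures, a natural rule is for every agent to move to a weighted Wasserstein barycenter of the measures it can see. This note concerns the convergence of that rule for measures on the real line.

\subsection{Background}

For real-valued states and bidirectional links, repeated averaging leads to consensus if the network never splits permanently and the positive weights are bounded away from zero \cite{moreau,blondel,lorenz}. Related results hold when the average is replaced by any point that is not too near the extreme neighbouring values \cite{chazelle11,chazelle18}, and for one-sided averaging inequalities \cite{proskurnikov}. Scalar updates that minimize a sum of $p$th powers are studied, on a fixed graph, in \cite{amir}.

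Wasserstein barycenters were introduced in \cite{agueh}. On the line they can be computed one quantile at a time; see \cite{agueh} for $p=2$ and \cite[Section 5]{brizzi} for general $p$.

The consensus rule for measures and its convergence theorem are due to Bishop and Doucet \cite[Theorem 1]{bishop}. Their argument uses Alexandrov curvature, geodesic convex hulls and a Lyapunov function. They also observe that for $p=2$ the rule is linear in the quantile functions, and deduce exponential convergence on a fixed graph. Jung and Jung \cite{jung} give another proof for $p=2$, which is valid in $\mathbb{R}^d$. It assumes absolutely continuous measures, weights bounded below, and connectivity over time intervals of bounded length. A randomized pairwise rule is analysed in \cite{cisneros}.

\subsection{Contributions}

The contribution is an elementary proof, about a page long, of the convergence theorem of \cite{bishop}. It keeps the whole range of exponents, initial measures and networks allowed there. The only outside result it uses is the classical quantile formula for the Wasserstein distance.

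One correction to the statement is unavoidable. In \cite{bishop} the weights on the links are only required to be positive, and under that hypothesis alone the theorem is false for every $p$ (Proposition \ref{prop:counter}). We therefore add the standard lower bound on the weights, which is also assumed in \cite{jung}. Proposition \ref{prop:rate} gives what the proof yields under exactly the hypotheses of \cite{bishop}.

Two ingredients are known, and both are proved again here. One is the quantile description of the barycenter \cite{agueh,brizzi}. The other is the induction in Lemma \ref{lem:round}, which is the spreading argument of scalar consensus theory \cite{blondel,lorenz}. Its closest form, with the same constant, is Chazelle's argument with ``wet'' and ``dry'' agents \cite{chazelle11}. What we add is the link between them: the barycenter is nonlinear when $p>2$, but each of its quantiles satisfies the inequality (\ref{eq:pull}) below, and the spreading argument needs nothing more.

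\subsection{Paper Organization}

Section \ref{sec:main} contains the theorem and its complete proof. Section \ref{sec:special} gives the counterexample, convergence speeds, and the form of the limit when $p=2$. Section \ref{sec:discussion} compares the proof with earlier ones, and Section \ref{sec:conclusion} concludes.

\subsection{Notation and Conventions}

The set of agents is $\mathcal{V}=\{1,\ldots,n\}$ with $n\ge2$, and time runs over $\mathbb{N}=\{0,1,\ldots\}$. At time $t$ the agents are linked by an undirected graph $\mathcal{G}(t)$, in which $\mathcal{N}_i(t)$ is the set of neighbours of $i$. Every agent is its own neighbour. The weight matrix $\mathbf{W}(t)=[w_{ij}(t)]$ has rows summing to one, with $w_{ij}(t)>0$ for $j\in\mathcal{N}_i(t)$ and $w_{ij}(t)=0$ otherwise. It need not be symmetric.

An interval of times is \emph{jointly connected} if the union of its graphs is connected. We write $\mathfrak{G}(t_0,\infty)$ for the union of the graphs $\mathcal{G}(t)$ with $t\ge t_0$. A \emph{round} is a finite interval made up of $n-1$ consecutive jointly connected intervals.

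\section{Consensus in the Wasserstein Space on the Line}
\label{sec:main}

Fix $2\le p<\infty$. Let $\mathfrak{U}_p(\mathbb{R})$ be the set of Borel probability measures on $\mathbb{R}$ with finite $p$th moment. The Wasserstein distance on this set is
\[
\ell_p(\mu,\nu)=\Big(\inf_{\gamma}\int|x-y|^p\,\mathrm{d}\gamma(x,y)\Big)^{1/p},
\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. A \emph{quantile function} of $\mu$ is a non-decreasing map $Q:(0,1)\to\mathbb{R}$ that pushes Lebesgue measure forward to $\mu$. Writing $\|\cdot\|_p$ for the norm of $L^p(0,1)$, we use two classical facts; see \cite{major} and \cite[Section 2.2]{villani}.
\begin{enumerate}
\item Every measure in $\mathfrak{U}_p(\mathbb{R})$ has a quantile function in $L^p(0,1)$. Conversely, every non-decreasing function in $L^p(0,1)$ is a quantile function of a measure in $\mathfrak{U}_p(\mathbb{R})$.
\item If $Q$ and $R$ are quantile functions of $\mu,\nu\in\mathfrak{U}_p(\mathbb{R})$, then $\ell_p(\mu,\nu)=\|Q-R\|_p$.
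\end{enumerate}

The update rule of \cite{bishop} is
\begin{equation}
\boxed{\mu_i(t+1)~=~\argmin_{\eta\in\mathfrak{U}_p(\mathbb{R})}~\sum_{j\in\mathcal{N}_i(t)}w_{ij}(t)\,\ell_p(\eta,\mu_j(t))^p}
\label{eq:update}
\end{equation}
for $i\in\mathcal{V}$. Lemma \ref{lem:mean} shows that the minimizer always exists and is unique, whether or not the measures have atoms.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let the agents start from $\mu_1(0),\ldots,\mu_n(0)\in\mathfrak{U}_p(\mathbb{R})$ and follow (\ref{eq:update}). Assume that $\mathfrak{G}(t_0,\infty)$ is connected for every $t_0\in\mathbb{N}$, and that for some $\delta>0$
\begin{equation}
w_{ij}(t)\ge\delta\qquad\text{for all } t\in\mathbb{N},\ i\in\mathcal{V},\ j\in\mathcal{N}_i(t).
\label{eq:weights}
\end{equation}
Then there is $\mu^*\in\mathfrak{U}_p(\mathbb{R})$ such that $\lim_{t\to\infty}\ell_p(\mu_i(t),\mu^*)=0$ for every $i\in\mathcal{V}$.
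\end{theorem}

Condition (\ref{eq:weights}) is the correction mentioned in the introduction. It holds automatically if $\mathbf{W}(t)$ takes finitely many values, and in particular if the weights are determined by the current graph.

\subsection{Proof of the Main Result}

The first lemma describes a single update.

\begin{lemma}\label{lem:mean}
Let $0<\delta\le1/2$, and let finitely many weights $w_j\ge\delta$ sum to one. For a real vector $x=(x_j)$, let $b(x)$ be the unique minimizer of the strictly convex function $y\mapsto\sum_jw_j|y-x_j|^p$. Then
\begin{equation}
(1-\delta)\min_jx_j+\delta\max_jx_j~\le~b(x)~\le~\max_jx_j.
\label{eq:pull}
\end{equation}
If $\mu_j\in\mathfrak{U}_p(\mathbb{R})$ have quantile functions $Q_j$, then $\eta\mapsto\sum_jw_j\ell_p(\eta,\mu_j)^p$ has a unique minimizer in $\mathfrak{U}_p(\mathbb{R})$, with quantile function $Q(u)=b\big((Q_j(u))_j\big)$.
\end{lemma}

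\begin{proof}
Put $\varphi(z)=\operatorname{sgn}(z)|z|^{p-1}$. Differentiating the function minimized by $b(x)$ gives
\[
y\le b(x)\quad\Longleftrightarrow\quad\sum_jw_j\,\varphi(y-x_j)\le0.
\]
Raising any $x_j$ lowers this sum, so $b$ is non-decreasing in each coordinate. Since $b(c,\ldots,c)=c$, we obtain the upper bound in (\ref{eq:pull}), and also the lower bound for constant $x$. For other $x$, translate and rescale so that $\min_jx_j=0$ and $\max_jx_j=1$. The point $1$ then carries weight at least $\delta$, so
\begin{equation}
\sum_jw_j\,\varphi(\delta-x_j)~\le~(1-\delta)\,\delta^{p-1}-\delta\,(1-\delta)^{p-1}~\le~0,
\label{eq:sign}
\end{equation}
because $\delta\le1-\delta$ and $p\ge2$. Hence $b(x)\ge\delta$, which proves (\ref{eq:pull}).

The function $Q$ is non-decreasing because $b$ is, and it lies in $L^p(0,1)$ by (\ref{eq:pull}). It is therefore a quantile function of a measure in $\mathfrak{U}_p(\mathbb{R})$. For any $\eta\in\mathfrak{U}_p(\mathbb{R})$ with quantile function $R$,
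\[
\sum_jw_j\,\ell_p(\eta,\mu_j)^p=\int_0^1\sum_jw_j\,|R(u)-Q_j(u)|^p\,\mathrm{d}u.
\]
The integrand is least exactly when $R(u)=Q(u)$, so the integral is least exactly when $R=Q$ almost everywhere.
\end{proof}

Choose quantile functions $Q_i(0)$ of the initial measures, and let $Q_i(t)$ be the quantile function of $\mu_i(t)$ obtained by applying Lemma \ref{lem:mean} at each step. Define the pointwise envelopes
\[
m_t=\min_{i\in\mathcal{V}}Q_i(t),\qquad M_t=\max_{i\in\mathcal{V}}Q_i(t),
\]
which are non-decreasing functions in $L^p(0,1)$. By (\ref{eq:pull}), each new value lies between the least and the greatest neighbouring value. Thus
\begin{equation}
m_t\le m_{t+1}\le M_{t+1}\le M_t.
\label{eq:nested}
\end{equation}
The second lemma shows that the lower envelope closes a fixed fraction of the gap in every round, however long the round lasts.

\begin{lemma}\label{lem:round}
Let $[s,T)$ be a round in which all positive weights are at least $\delta$, where $0<\delta\le1/2$. Then
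\[
m_T\ge m_s+\delta^{n-1}(M_s-m_s).
\]
\end{lemma}

\begin{proof}
Write $s=t_1<\cdots<t_n=T$ with each $[t_k,t_{k+1})$ jointly connected. Fix $u\in(0,1)$, and call $Q_i(t)(u)-m_s(u)$ the \emph{height} of agent $i$ at time $t\ge s$. Heights are non-negative by (\ref{eq:nested}). Let $h=M_s(u)-m_s(u)$. We show, for $k=1,\ldots,n$, that
\begin{center}
at some time $t\in[s,t_k]$, some set $S$ of $k$ agents has all its heights at least $\delta^{k-1}h$.
\end{center}
For $k=1$, take $t=s$ and a highest agent. Suppose $t$ and $S$ are given for some $k<n$. Let $r\ge t$ be the first time at which a link joins $S$ to an agent $j\notin S$. Since $[t_k,t_{k+1})$ is jointly connected, $r<t_{k+1}$.

At the times in $[t,r)$ all neighbours of members of $S$ lie in $S$, so the least height in $S$ does not fall. It is thus still at least $\delta^{k-1}h$ at time $r$. At that time every agent in $S\cup\{j\}$ has a neighbour in $S$, the members of $S$ being their own neighbours. By (\ref{eq:pull}), these $k+1$ agents have heights at least $\delta^kh$ at time $r+1\le t_{k+1}$. This completes the induction, and the case $k=n$ together with (\ref{eq:nested}) gives the lemma.
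\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may take $\delta\le1/2$. There are finitely many possible links, so by the connectivity assumption a finite jointly connected interval starts at every time. Hence $\mathbb{N}$ splits into rounds $[T_q,T_{q+1})$ with $0=T_0<T_1<\cdots$.

The function $Q^*=\sup_tm_t$ is non-decreasing, and $m_t\le Q^*\le M_t$ for all $t$ by (\ref{eq:nested}). So $Q^*$ lies in $L^p(0,1)$ and is a quantile function of some $\mu^*\in\mathfrak{U}_p(\mathbb{R})$. By Lemma \ref{lem:round} and (\ref{eq:nested}), each round multiplies the gap $M_t-m_t$ by at most $1-\delta^{n-1}$. For $t\ge T_q$ we conclude that
\begin{equation}
\ell_p(\mu_i(t),\mu^*)=\|Q_i(t)-Q^*\|_p\le\|M_t-m_t\|_p\le(1-\delta^{n-1})^q\,\|M_0-m_0\|_p,
\label{eq:final}
\end{equation}
and the right-hand side tends to zero as $q\to\infty$.
\end{proof}

\section{Special Cases and Convergence Details}
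\label{sec:special}

The results of this section are not used in the proof of Theorem \ref{thm:main}.

\subsection{Failure of Consensus with Rapidly Vanishing Weights}

\begin{proposition}\label{prop:counter}
For every $2\le p<\infty$, Theorem \ref{thm:main} becomes false if (\ref{eq:weights}) is deleted. It fails even for two permanently linked agents with symmetric weights and Gaussian initial measures.
\end{proposition}

\begin{proof}
Let $\mu_1(0)$ and $\mu_2(0)$ be Gaussian with variance $1$ and means $0$ and $1$. Put $\varepsilon_t=2^{-t-3}$ and
\[
w_{12}(t)=w_{21}(t)=\frac{\varepsilon_t^{p-1}}{\varepsilon_t^{p-1}+(1-\varepsilon_t)^{p-1}},\qquad w_{11}(t)=w_{22}(t)=1-w_{12}(t).
\]
Then $w_{11}(t)\,\varepsilon_t^{p-1}=w_{12}(t)\,(1-\varepsilon_t)^{p-1}$. This is the first-order condition for the minimizer $b$ in Lemma \ref{lem:mean} to lie a fraction $\varepsilon_t$ of the way from an agent's own value to the other agent's value. Since $Q_2(0)-Q_1(0)\equiv1$, it follows that for all $t$
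\[
\ell_p(\mu_1(t),\mu_2(t))=\prod_{r<t}(1-2\varepsilon_r)\ge1-\sum_{r\ge0}2\varepsilon_r=\frac12.\qedhere
\]
\end{proof}

\subsection{Convergence Speeds and General Weights}

Suppose that (\ref{eq:weights}) holds and that every interval of $L$ time steps is jointly connected. Then (\ref{eq:final}) applies with $q=\lfloor t/((n-1)L)\rfloor$, so convergence is exponential. This extends \cite[Proposition 2]{bishop} from $p=2$ and a fixed network to all $p\ge2$ and time-varying networks.

The proof also gives an estimate when no lower bound on the weights is assumed.

\begin{proposition}\label{prop:rate}
Assume the hypotheses of Theorem \ref{thm:main} other than (\ref{eq:weights}). Split $\mathbb{N}$ into rounds $[T_q,T_{q+1})$, and let $\delta_q$ be the least positive weight used in round $q$. Then there is $\mu^*\in\mathfrak{U}_p(\mathbb{R})$ such that
\[
\ell_p(\mu_i(t),\mu^*)\le\|M_0-m_0\|_p\prod_{r<q}\big(1-\delta_r^{\,n-1}\big)\qquad\text{for all } i\in\mathcal{V},\ q\in\mathbb{N},\ t\ge T_q.
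\]
In particular, the conclusion of Theorem \ref{thm:main} holds whenever $\sum_q\delta_q^{\,n-1}=\infty$.
\end{proposition}

\begin{proof}
Any single step involves finitely many positive weights, so (\ref{eq:nested}) and the construction of $\mu^*$ do not need (\ref{eq:weights}). In each round some agent has at least two neighbours at some time, so $0<\delta_q\le1/2$. Apply Lemma \ref{lem:round} with $\delta_r$ in round $r$, and conclude as in (\ref{eq:final}). The last claim follows from $1-z\le e^{-z}$.
\end{proof}

This condition is exact in the example of Proposition \ref{prop:counter} with $p=2$ and any sequence $\varepsilon_t\in(0,1/4]$. There every step is a round, $\delta_t=\varepsilon_t$, and the distance $\prod_{r<t}(1-2\varepsilon_r)$ tends to zero if and only if $\sum_t\varepsilon_t=\infty$.

\subsection{The Quadratic Case and Average Consensus}

When $p=2$, the description of the limit given in \cite{bishop} also follows.

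\begin{corollary}
Let $p=2$ in Theorem \ref{thm:main}. There are positive numbers $\pi_1,\ldots,\pi_n$, summing to one and depending only on the matrices $\mathbf{W}(t)$, such that
\[
\mu^*=\argmin_{\eta\in\mathfrak{U}_2(\mathbb{R})}\sum_{j\in\mathcal{V}}\pi_j\,\ell_2(\eta,\mu_j(0))^2.
\]
If every $\mathbf{W}(t)$ is doubly stochastic, then $\pi_j=1/n$ for all $j$.
\end{corollary}

\begin{proof}
Here $b(x)=\sum_jw_jx_j$. Hence $Q_i(t)=\sum_jP_{ij}(t)Q_j(0)$, where $P(t)=\mathbf{W}(t-1)\cdots\mathbf{W}(0)$ has rows summing to one. Start agent $j$ from the point mass at $1$ and all others from the point mass at $0$. Theorem \ref{thm:main} then shows that $P_{ij}(t)$ tends to a limit $\pi_j$ independent of $i$, and Lemma \ref{lem:round} shows that $\pi_j>0$. For general initial measures we therefore have $Q^*=\sum_j\pi_jQ_j(0)$, and Lemma \ref{lem:mean} identifies $\mu^*$. In the doubly stochastic case the columns of $P(t)$ also sum to one, so $n\pi_j=1$.
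\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof in \cite{bishop} obtains barycenters from the theory of Hadamard spaces and maps the convex hull of the states onto a plane polygon. It then follows the agents that occupy the vertices, first for a fixed network and then for a varying one. Here the convex hull is replaced by the order interval between $m_t$ and $M_t$. This removes all the metric geometry, treats every $p$ and every network at once, and exhibits the limit explicitly as $\sup_tm_t$.

The change also avoids two steps of \cite{bishop} that do not hold as written. First, the convex hull need not be planar. For $p=2$, the quantile functions $0$, $\mathbf{1}_{(1/4,1)}$, $\mathbf{1}_{(1/2,1)}$ and $\mathbf{1}_{(3/4,1)}$ span a non-degenerate tetrahedron in $L^2(0,1)$. Second, a strictly decreasing diameter need not tend to zero, as Proposition \ref{prop:counter} shows. Lemma \ref{lem:round} supplies the uniform contraction that is needed.

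The proof in \cite{jung} first establishes consensus of the second moments, using a Jensen inequality for barycenters. It then bounds distances along chains of agents, extracts limits by Prokhorov's theorem, and identifies them with test functions. Its chain estimate loses a factor $\delta$ at every time step, and so it needs jointly connected intervals of bounded length. In Lemma \ref{lem:round} a factor is lost only when $S$ grows, so waiting costs nothing, and neither compactness nor densities are required. The method of \cite{jung} does apply in $\mathbb{R}^d$, whereas ours depends on the order of the line.

\section{Concluding Remarks}
\label{sec:conclusion}

Wasserstein consensus on the line has been derived from two properties of the scalar mean $b$, namely its monotonicity and the inequality (\ref{eq:pull}). The assumption $p\ge2$ was used only in (\ref{eq:sign}). For $1<p<2$, evaluate the sum there at the point $c\in(0,1)$ with $(1-\delta)c^{p-1}=\delta(1-c)^{p-1}$. This gives (\ref{eq:pull}) with $c$ in place of $\delta$, and the rest of the proof is unchanged. Theorem \ref{thm:main} therefore holds for all $1<p<\infty$.

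\end{document}
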